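# Local stability of dense patterns costs no capacity in Dale networks with unbounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ graded neurons can hold more dense patterns as fixed points than its minimal-norm weights make stable. We ask how much of this gap other weights can close, when their size is unrestricted and stability is local. We use soft-rectified power-law activation functions with any positive exponent, any positive smoothness and any threshold. For independent log-normal patterns and randomly assigned excitatory and inhibitory neurons obeying Dale's law, the gap closes completely. With probability tending to one, the capacities for fixed points and for stable fixed points agree to the last pattern. Forbidding self-couplings changes both by $o(N)$. For equally likely cell types, their common value is $N/2+o(N)$. The proof rests on a result for weights of arbitrary sign. For almost every set of up to $(4-2\sqrt3)N-O(1)\approx0.536N$ patterns, one weight matrix of reduced rank can give each Jacobian arbitrarily prescribed nontrivial eigenvalues. This constant is optimal for eigenvalue assignment. Whether stability alone permits a larger one remains open.

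**Significance statement:** Storing a memory as a steady state and making that state attractive look like separate demands on a circuit. In a standard rate model with excitatory and inhibitory cells and random dense memories, we prove that they can be met up to the same load, provided synapses may be strong and precisely tuned. That load does not depend on the exponent, smoothness or threshold of the neurons.

auto-associative memory | dynamical stability | Dale's law | storage capacity | pole placement

---

An attractor network recalls a memory by relaxing to it, so the memory must be a stable fixed point [1]. Gardner-type calculations count the fixed points that the best weights can impose, without addressing their stability [2, 3]. Cohen and Lengyel [4] recently analyzed stability for dense graded patterns stored with minimal-norm weights. They found a critical load for stability below the storage capacity of one pattern per neuron. It depends strongly on the activation function, and vanishes for most exponents that are not close to one. Their analysis leaves open how far a different choice of weights can raise it.

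Earlier constructions of stable analog memories added hidden neurons [5] or optimized excitatory–inhibitory circuits numerically [6]. For binary neurons, sign constraints are known to halve the perceptron capacity [7], and the load up to which excitation can balance inhibition has been computed [8]. These results do not control the Jacobians of a graded network. Control theory offers a way to place eigenvalues by perturbing a degenerate feedback law [9, 10]. Its extensions to many systems at once use controllers with additional state variables [11, 12], which are not available here.

Here, we determine the largest stable load for networks that obey Dale's law, and show that it equals their storage capacity. The main step is to place the eigenvalues at all memories simultaneously, with static weights and no hidden neurons. Comparing the number of free weights with the number of eigenvalues suggests that this must fail above load $1/2$. We show that lowering the rank of the weights moves the limit to exactly $4-2\sqrt3$, beyond the load that a Dale network can store.

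## Network model

We use the rate dynamics and activation function of [4],

$$
\tau\dot{\mathbf r}=-\mathbf r+h(\mathbf W\mathbf r),\qquad h(v)=\Big[\frac{\sigma}{\pi}\ln\big(1+e^{\pi(v-\theta)/\sigma}\big)\Big]^n ,
$$

with $h$ applied elementwise. Throughout, $n>0$, $\sigma>0$ and $\theta\in\mathbb R$ are arbitrary and fixed.

The $P$ patterns are the columns of a positive matrix $\mathbf R\in\mathbb R^{N\times P}$. Their voltages are $\mathbf V=h^{-1}(\mathbf R)$ and their gains are $\boldsymbol\Gamma=h'(\mathbf V)$. Let $\mathbf D_\mu$ be the diagonal matrix holding column $\mu$ of $\boldsymbol\Gamma$. The weights *store* the patterns if $\mathbf W\mathbf R=\mathbf V$. They store them *stably* if, in addition, every Jacobian

$$
\mathbf J_\mu=-\mathbf I+\mathbf D_\mu\mathbf W
$$

has all its eigenvalues in the open left half-plane. Self-couplings are allowed unless we say otherwise. "Almost every" refers to Lebesgue measure. "With high probability" means with probability tending to one as $N\to\infty$.

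## Capacity for assigning spectra

If $\mathbf W$ has rank at most $\rho$, then $N-\rho$ eigenvalues of each Jacobian equal $-1$. We ask whether the others can be chosen freely. Call the patterns *assignable at rank $\rho$* if, for all real monic polynomials $p_1,\dots,p_P$ of degree $\rho$, some real $\mathbf W$ of rank at most $\rho$ stores them and satisfies

$$
\det(s\mathbf I-\mathbf D_\mu\mathbf W)=s^{N-\rho}p_\mu(s),\qquad \mu=1,\dots,P .
$$

**Theorem 1.** *Let $2\le P\le N$. The following hold for almost every $\mathbf R$.*

*(a) The patterns are assignable at rank $N-\lfloor P/2\rfloor$ if*

$$
\lfloor P^2/4\rfloor\ \ge\ N(2P-N+1). \tag{1}
$$

*In particular, they can be stored with every eigenvalue of every Jacobian equal to $-1$.*

*(b) They are not assignable at any rank if $\lfloor P^2/4\rfloor<N(2P-N)$.*

*(c) Suppose $P\le N-2$ and Eq. 1 holds with $N-2$ in place of $N$. Then, for every $\delta>0$, they can be stored without self-couplings so that all Jacobian eigenvalues have real part below $-1+\delta$.*

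The difference between the two sides of Eq. 1 falls by more than $N$ whenever $P$ increases by one. Parts (a) and (b) therefore leave at most one value of $P$ undecided. For $N=512$, assignment is possible at $P=273$ and impossible at $P=275$. The limiting load $\alpha=P/N$ solves $\alpha^2/4=2\alpha-1$, which gives $\alpha=4-2\sqrt3$. The decay rate in (c) is optimal, since a zero diagonal forces $\operatorname{tr}\mathbf J_\mu=-N$.

The constant reflects a trade-off. A kernel of dimension $m$ uses up $m^2$ of the $N(N-P)$ free weights, but settles $m$ eigenvalues at each of $P$ memories. The saving $mP-m^2$ is largest at $m=P/2$.

A count of this kind does not show that real solutions exist. To construct them, we first build a feedback loop whose transfer function vanishes identically at every memory (Methods B). We then give the loop a large gain and perturb the other weights slightly. The characteristic polynomials become nearly linear in the perturbation, and can be solved for (Methods C). This last step adapts the method of dependent compensators [9, 10]. The new ingredient is a single loop that is silent at all memories, up to the load that the count allows.

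## Capacity under Dale's law

Now draw a sequence of patterns with independent, identically distributed log-normal entries, of mean one and any fixed positive coefficient of variation. Independently, make each neuron inhibitory ($\epsilon_j=-1$) with a fixed probability $f_I\in(0,1)$, and excitatory ($\epsilon_j=1$) otherwise. A *Dale matrix* satisfies $\epsilon_jW_{ij}\ge0$ for all $i,j$.

Let $P_{\rm C}$ be the largest $P$ such that some Dale matrix stores the first $P$ patterns. Let $P_{\rm S}$ be the largest $P$ such that some Dale matrix stores them stably. Write $P_{\rm C}^0$ and $P_{\rm S}^0$ for the same quantities without self-couplings.

We call a set of neurons *balanced* for $P$ patterns if some vector $\boldsymbol\ell$, supported on that set, satisfies

$$
\boldsymbol\ell^{\mathsf T}\mathbf R=0,\qquad \epsilon_j\ell_j>0\ \text{ for every } j \text{ in the set}.
$$

With input weights $\boldsymbol\ell$, excitation and inhibition cancel exactly in every memory. Let $P_{\rm B}$ be the largest $P$ for which the whole network is balanced. This number does not involve $h$.

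**Theorem 2.** *In this model:*

*(a) With high probability, $P_{\rm S}=P_{\rm C}=P_{\rm B}$.*

*(b) $P_{\rm S}^0\le P_{\rm C}^0\le P_{\rm C}$, and $(P_{\rm C}-P_{\rm S}^0)/N\to0$ in probability.*

*(c) For $f_I=1/2$, $P_{\rm B}$ has the Binomial$(N-1,1/2)$ distribution. For every $f_I$, it is stochastically dominated by this distribution, and with high probability it exceeds $\gamma N$ for some $\gamma(f_I)>0$.*

Below $P_{\rm B}$, a large multiple of $\boldsymbol\ell$ can be added to each row of $\mathbf W$. This corrects the signs without moving the fixed points, in the spirit of the offset transformation of [13]. We show that the resulting feedback can be confined to fast stable modes (Methods D and E). Above $P_{\rm B}$, some linear combination of the patterns is positive on all excitatory neurons and negative on all inhibitory ones. We show that this rules out storage itself (Appendix).

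For equally likely types, $P_{\rm C}$ fluctuates on both sides of $N/2$. The equality in (a) therefore relies on Theorem 1 reaching beyond load $1/2$.

## Discussion

For Dale networks, Theorem 2 settles how far the critical load for stability can be raised: it reaches the storage capacity. Without sign constraints, the best stable load lies between $4-2\sqrt3$ and $1$. Theorem 1(b) limits the free assignment of eigenvalues, and is not an upper bound for stability alone. For $f_I\ne1/2$ we have reduced the capacity to a linear separability threshold, but have not evaluated its limit.

These results bear on the predictions of [4] that near-linear activation and a negative threshold are optimal. Neither feature affects the optimal capacity in Theorem 2, or the guarantee in Theorem 1. Any advantage they confer on these Dale networks must therefore concern something besides local stability, such as small weights or tolerance to noise. Some smoothness is necessary. For $\sigma=\theta=0$, each memory is an eigenvector of its Jacobian with eigenvalue $n-1$, whatever the weights [4].

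Our constructions use large and precisely tuned weights. We give no bounds on their size, on transient amplification or on basins of attraction, and we do not propose a learning rule.

## Materials and methods

### A. Rates, voltages and gains are algebraically independent

**Lemma 1.** *A nonzero polynomial in the entries of $(\mathbf R,\mathbf V,\boldsymbol\Gamma)$ is nonzero for almost every set of patterns.*

*Proof.* We first show that $v$, $h(v)$ and $h'(v)$ satisfy no polynomial relation. After a shift and rescaling, such a relation gives a polynomial $F\ne0$ with $F(v,L^n,L'/L)\equiv0$, where $L=\ln(1+e^v)$. Define

$$
\Phi(v,t)=F\Big(v,\ \big(v+\ln(1+t)\big)^n,\ \frac1{(1+t)\,(v+\ln(1+t))}\Big),
$$

so that $\Phi(v,e^{-v})=0$. For $v\ge2$, $\Phi$ is holomorphic on $|t|\le1/2$ and bounded there by a power of $v$. Its Taylor coefficients in $t$ are finite linear combinations of real powers of $v$. The first nonzero coefficient would have to decay exponentially in $v$, which is impossible. Hence $\Phi\equiv0$.

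Writing $w=\ln(1+t)$, we get $F(x-w,x^n,e^{-w}/x)=0$ for all $x\ge3$ and all small $w$. Since $w$ and $e^{-w}$ are algebraically independent, $F(\cdot,x^n,\cdot)=0$ for all $x\ge3$. Thus $F=0$, a contradiction.

Applying this to one triple $(R_{i\mu},V_{i\mu},\Gamma_{i\mu})$ at a time shows that a nonzero polynomial gives a nonzero real-analytic function of $\mathbf R$. Its zero set is null. ∎

In Methods B and C we treat $\mathbf R,\mathbf V,\boldsymbol\Gamma$ as unrelated real matrices, with $\boldsymbol\Gamma$ having nonzero entries of either sign. It suffices to prove assignability for almost every such triple. Indeed, the exceptional triples form a semialgebraic set, by the Tarski–Seidenberg theorem. A null semialgebraic set lies in the zero set of a nonzero polynomial, so Lemma 1 applies.

### B. A feedback loop that is silent at every memory

Assume Eq. 1, and put $m=\lfloor P/2\rfloor$ and $k=\max(0,2P-N+1)$. Since $N-1\ge 2P-P^2/(4N)\ge7P/4$, we have

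$$
m(P-m)\ge Nk,\qquad P+m\le 2P-m\le N-1. \tag{2}
$$

The loop reads activity along a vector $\mathbf c$ and injects input along a vector $\mathbf y$. We require that neither has a zero entry and that

$$
\mathbf c^{\mathsf T}\mathbf R=0,\qquad \mathbf c^{\mathsf T}\mathbf b_\mu=0\ \text{ for all }\mu,\qquad\text{where }\mathbf b_\mu=\mathbf D_\mu\mathbf y. \tag{3}
$$

Let $\mathbf H=[\mathbf b_1,\dots,\mathbf b_m]$.

**Lemma 2.** *For almost every $(\mathbf R,\boldsymbol\Gamma)$, the vectors $\mathbf c,\mathbf y$ can be chosen so that:*

*(i) $[\mathbf R,\mathbf H]$ and $\boldsymbol\Gamma$ have full column rank.*

*(ii) For each $\mu$, the vectors $\mathbf b_1,\dots,\mathbf b_P$ and $\mathbf D_\mu\mathbf D_\nu^{-1}\mathbf b_1$ ($\nu>m$, $\nu\ne\mu$) are linearly independent.*

*(iii) The following linear map, with $\mathbf x_\mu\in\mathbb R^m$, is onto:*

$$
\big(\mathbf W,(\mathbf x_\mu)_{\mu>m}\big)\mapsto\big(\mathbf W\mathbf R,\ \mathbf W\mathbf H,\ (\mathbf W\mathbf b_\mu-\mathbf D_\mu^{-1}\mathbf H\mathbf x_\mu)_{\mu>m}\big).
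$$

*Proof.* Equation 3 says that $\mathbf c$ and the elementwise product $\mathbf c\circ\mathbf y$ are left null vectors of $\mathbf R$ and $\boldsymbol\Gamma$. When the top $P\times P$ blocks are invertible, we parametrize these null vectors by their last $N-P$ entries. Each property then asks that a minor, which is a rational function of the data and these parameters, be nonzero. One example for each property is therefore enough.

We take $\mathbf c=\mathbf y=\mathbf 1$, so that Eq. 3 only requires zero column sums. The first $N-1$ rows are unconstrained. A small perturbation of any example makes the top blocks invertible.

Property (i) can be met because $P+m\le N-1$. In (ii), the entries in row $i$ are the distinct Laurent monomials $\Gamma_{i1},\dots,\Gamma_{iP}$ and $\Gamma_{i\mu}\Gamma_{i1}/\Gamma_{i\nu}$. These are at most $N-1$ linearly independent functions of that row. A suitable choice of the first $N-1$ rows thus gives full column rank.

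For (iii), choose vectors $\mathbf z_\mu\in\mathbb R^k$ ($\mu>m$), any $k$ of which are independent. Set

$$
\mathbf R=\Big[\sum_{\mu>m}\mathbf b_\mu\mathbf z_\mu^{\mathsf T},\ \mathbf R'\Big],
$$

where the $P-k$ columns of $\mathbf R'$ have zero sum and extend the $\mathbf b_\mu$ to an independent family. This is possible whenever $\boldsymbol\Gamma$ has rank $P$, because $2P-k\le N-1$. The values of $\mathbf W$ on this family are free. It remains to choose $\boldsymbol\Gamma$ so that

$$
(\mathbf x_\mu)_{\mu>m}\mapsto\sum_{\mu>m}\mathbf D_\mu^{-1}\mathbf H\mathbf x_\mu\mathbf z_\mu^{\mathsf T}\in\mathbb R^{N\times k} \tag{4}
$$

is onto. For $k=0$ there is nothing to prove.

Otherwise, take $\mathbf H$ with all $m\times m$ minors nonzero. Lay $P-m$ blocks $S_\mu$ of $m$ indices end to end around the cycle $1,\dots,N$. By Eq. 2, each index lies in at least $k$ blocks. For $\mu>m$, let the entries of $\mathbf b_\mu$ on $S_\mu$ tend to zero. Let the others tend to nonzero values with zero sum, which is possible since $N-m\ge2$.

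The column space of $\mathbf D_\mu^{-1}\mathbf H$ then converges to the coordinate subspace on $S_\mu$. With these limiting subspaces, row $i$ of the sum in Eq. 4 is an arbitrary combination of at least $k$ of the $\mathbf z_\mu^{\mathsf T}$, independently of the other rows. The map is therefore onto in the limit. It stays onto nearby, where we may also take $\boldsymbol\Gamma$ of rank $P$. ∎

Let $\mathcal S$ be the linear space of matrices with $\mathbf W\mathbf H=0$ and $\mathbf D_\mu\mathbf W\mathbf b_\mu\in\operatorname{span}\mathbf H$ for all $\mu>m$. Let $\mathcal U_\mu=\operatorname{span}(\mathbf H,\mathbf b_\mu)$. For $\mathbf W\in\mathcal S$, this subspace is invariant under $\mathbf D_\mu\mathbf W$, annihilated by its square, and orthogonal to $\mathbf c$. Input along $\mathbf y$ thus never reaches the readout. The next lemma ensures that the readout sees every other mode.

**Lemma 3.** *Given (i)–(iii), for almost every $\mathbf V$ there is $\mathbf W_0\in\mathcal S$ with $\mathbf W_0\mathbf R=\mathbf V$ such that, for every $\mu$,*

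$$
\{\boldsymbol\xi:\ \mathbf c^{\mathsf T}(\mathbf D_\mu\mathbf W_0)^j\boldsymbol\xi=0\text{ for all }j\ge0\}=\mathcal U_\mu. \tag{5}
$$

*Proof.* The left side always contains $\mathcal U_\mu$. Equality is a maximal-rank condition, so it holds almost everywhere on $\mathcal S$ if it holds somewhere. By (iii), $\mathbf W\mapsto\mathbf W\mathbf R$ maps $\mathcal S$ onto $\mathbb R^{N\times P}$. It therefore suffices to give one example for each $\mu$. We use a chain construction, as in Heymann's lemma [14].

List the pairs $\mathbf b_\nu,\ \mathbf D_\mu\mathbf D_\nu^{-1}\mathbf b_1$ ($\nu>m$, $\nu\neq\mu$) one after another. By (ii), this list extends to a basis $\boldsymbol\xi_1,\dots,\boldsymbol\xi_M$ of a complement of $\mathcal U_\mu$. Define $\mathbf A$ to vanish on $\mathcal U_\mu$, to send $\boldsymbol\xi_j$ to $\boldsymbol\xi_{j+1}$ for $j<M$, and to send $\boldsymbol\xi_M$ to any vector of the complement. Since $\boldsymbol\xi_M$ is not one of the $\mathbf b_\nu$, we have $\mathbf D_\mu^{-1}\mathbf A\in\mathcal S$.

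Identify $\boldsymbol\xi_j$ with $s^{j-1}$. On the complement, $\mathbf A$ is multiplication by $s$ modulo a monic polynomial of our choice, say $\prod_{j=1}^M(s-s_j)$ with distinct real roots. Its eigenvectors are the products that omit one factor. Such products span the polynomials of degree below $M$ as the roots vary. For generic roots, the nonzero functional $\mathbf c^{\mathsf T}$ therefore annihilates no eigenvector, and hence no nonzero invariant subspace of the complement. ∎

### C. Assigning the spectra

*Proof of Theorem 1(a).* For $\eta\ne0$, consider

$$
\mathbf W=\Big(\mathbf W_0+\eta\mathbf W_1+(\mathbf u+\mathbf y/\eta)\,\mathbf c^{\mathsf T}\Big)(\mathbf I+\eta\mathbf X).
$$

The parameters $(\mathbf u,\mathbf W_1,\mathbf X)$ range over the linear space defined by

$$
\mathbf W_1\mathbf R=0,\qquad\mathbf W_1\mathbf H=0,\qquad\mathbf X\mathbf R=0,\qquad\mathbf c^{\mathsf T}\mathbf X=0.
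$$

Every such $\mathbf W$ stores the patterns. Its first factor annihilates $\mathbf H$, so its rank is at most $N-m$.

Fix $\mu$ and drop the subscript. Write $\mathbf A=\mathbf D\mathbf W_0$, $\chi(s)=\det(s\mathbf I-\mathbf A)$ and $\mathbf Q=(s\mathbf I-\mathbf A)^{-1}$. Define the polynomial $\Pi[\boldsymbol\xi]=\chi(s)\,\mathbf c^{\mathsf T}\mathbf Q\boldsymbol\xi$. Its coefficient of $s^{N-1}$ is $\mathbf c^{\mathsf T}\boldsymbol\xi$.

By Eq. 5, the kernel of $\Pi$ is $\mathcal U$. Also, $\mathbf A$ is nilpotent on $\mathcal U$, and $\mathbf c^{\mathsf T}\mathbf Q\boldsymbol\xi$ can be computed on $\mathbb R^N/\mathcal U$. Hence $s^{\dim\mathcal U}$ divides $\Pi[\boldsymbol\xi]$. Counting dimensions, the range of $\Pi$ consists of all polynomials of degree below $N$ divisible by $s^{\dim\mathcal U}$.

We have

$$
\mathbf D\mathbf W=\mathbf A+\eta(\mathbf A\mathbf X+\mathbf D\mathbf W_1)+\eta^2\mathbf D\mathbf W_1\mathbf X+(\mathbf D\mathbf u+\mathbf b/\eta)\,\mathbf c^{\mathsf T}.
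$$

Because $\mathbf c^{\mathsf T}\mathbf Q\mathbf b=0$, the matrix determinant lemma gives

$$
\lim_{\eta\to0}\det(s\mathbf I-\mathbf D\mathbf W)=\chi(s)\Big[1-\mathbf c^{\mathsf T}\mathbf Q\mathbf D\mathbf u-\mathbf c^{\mathsf T}\mathbf Q(\mathbf A\mathbf X+\mathbf D\mathbf W_1)\mathbf Q\mathbf b\Big].
$$

Now use $\mathbf c^{\mathsf T}\mathbf Q\mathbf A\mathbf X=s\,\mathbf c^{\mathsf T}\mathbf Q\mathbf X$, $\ \mathbf Q\mathbf b=\mathbf b/s+\mathbf A\mathbf b/s^2$ and $\mathbf W_1\mathbf A\mathbf b=0$. The limit becomes $\chi-\Delta$, where

$$
\Delta=\Pi[\mathbf D\mathbf u+\mathbf X\mathbf b]+\frac1s\,\Pi[\mathbf X\mathbf A\mathbf b+\mathbf D\mathbf W_1\mathbf b]. \tag{6}
$$

This is linear in the parameters. We claim that $\Delta_1,\dots,\Delta_P$ can be any polynomials of degree below $N$ divisible by $s^m$.

1. The coefficient of $s^{N-1}$ in $\Delta_\mu$ is $\mathbf c^{\mathsf T}\mathbf D_\mu\mathbf u$. The vectors $\mathbf D_\mu\mathbf c$ are independent by (i), so one $\mathbf u$ matches all these coefficients.
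2. For $\mu\le m$, the second term of Eq. 6 vanishes and $\dim\mathcal U_\mu=m$. A suitable value $\mathbf X\mathbf b_\mu\in\mathbf c^\perp$ matches the remaining coefficients. By (i), these values extend to an admissible $\mathbf X$.
3. For $\mu>m$, the second term must equal a given polynomial of degree below $N-1$ divisible by $s^m$. Since $\dim\mathcal U_\mu=m+1$, that polynomial is $\Pi_\mu[\boldsymbol\xi_\mu]/s$ for some $\boldsymbol\xi_\mu$. By (iii), one admissible $\mathbf W_1$ satisfies $\mathbf D_\mu\mathbf W_1\mathbf b_\mu\in\boldsymbol\xi_\mu-\mathbf X\mathbf A_\mu\mathbf b_\mu+\operatorname{span}\mathbf H$ for all $\mu>m$. As $\Pi_\mu$ annihilates $\operatorname{span}\mathbf H$, the claim follows.

The coefficients of $s^{-m}\det(s\mathbf I-\mathbf D_\mu\mathbf W)$ are polynomial in the parameters and in $\eta^{\pm1}$. They have a limit as $\eta\to0$, so they are polynomial in $\eta$. At $\eta=0$ they define an affine map onto all $P$-tuples of monic polynomials of degree $N-m$. By the implicit function theorem, any given tuple is attained exactly for all small $\eta\ne0$. ∎

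*Proof of Theorem 1(b).* Almost everywhere, $\mathbf R$ and $\mathbf V$ have rank $P$. In bases of the domain and range that begin with their columns, the solutions of $\mathbf W\mathbf R=\mathbf V$ have the form $\left(\begin{smallmatrix}\mathbf I&*\\0&\mathbf Z\end{smallmatrix}\right)$. Those of rank $N-m$ exist only for $m\le N-P$, and form a manifold of dimension $N(N-P)-m^2$.

Targets with all $p_\mu(0)\neq0$ need rank exactly $N-m$, and form an open set of dimension $(N-m)P$. A smooth map from a manifold of lower dimension cannot cover them. Assignability thus requires $N(N-P)-m^2\ge(N-m)P$, that is, $m(P-m)\ge N(2P-N)$. Finally, $m(P-m)\le\lfloor P^2/4\rfloor$. ∎

### D. Adding fast neurons

To impose further constraints, we set a few of the $N$ neurons aside, solve the problem on the rest, and then put them back. They must still take their prescribed rates.

**Lemma 4.** *Let $\hat{\mathbf W}$ store the patterns restricted to a set $B$ of neurons, with rates $\mathbf x$. Adjoin $t$ neurons with rates $\mathbf x'$ and gains $\mathbf D'_\mu$. Suppose that $\mathbf W'\mathbf x$ equals their required voltages on every pattern. Suppose also that $\mathbf z=\mathbf C\mathbf x+\mathbf C'\mathbf x'\in\mathbb R^t$ vanishes on every pattern. Define $\mathbf W$ by giving the old and new neurons the inputs*

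$$
\hat{\mathbf W}\mathbf x+\mathbf U\mathbf z\qquad\text{and}\qquad\mathbf W'\mathbf x+K\mathbf U'\mathbf z .
$$

*Then $\mathbf W$ stores the patterns. If $\mathbf M_\mu=\mathbf C'\mathbf D'_\mu\mathbf U'$ is invertible, then as $K\to\infty$, $|B|$ eigenvalues of $\mathbf D_\mu\mathbf W$ converge to those of $\mathbf D_\mu\hat{\mathbf W}$ (with gains restricted to $B$). The other $t$, divided by $K$, converge to those of $\mathbf M_\mu$.*

*Proof.* Storage is immediate. In the coordinates $(\mathbf x,\mathbf z)$, the matrix $\mathbf D_\mu\mathbf W$ is

$$
\begin{pmatrix}\mathbf D_\mu\hat{\mathbf W}&*\\ *&K\mathbf M_\mu+*\end{pmatrix},
$$

with the starred blocks independent of $K$. Its characteristic polynomial, divided by $K^t$, tends to $\det(-\mathbf M_\mu)\det(s\mathbf I-\mathbf D_\mu\hat{\mathbf W})$. Hurwitz's theorem gives the bounded eigenvalues. Dividing the matrix by $K$ gives the others. ∎

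A *fast pair* consists of two new neurons $e,i$ with

$$
z_1=r_e+\mathbf a_1^{\mathsf T}\mathbf x,\qquad z_2=-r_i+\mathbf a_2^{\mathsf T}\mathbf x .
$$

Neuron $e$ receives the extra input $Kz_2$, neuron $i$ receives $Kz_1$, and each old neuron $j$ receives $u_jz_1$. Neither new neuron has a self-coupling, and that of neuron $j$ becomes $\hat W_{jj}+u_ja_{1j}$.

The eigenvalues of $\mathbf M_\mu$ are $\pm\sqrt{-\Gamma_{e\mu}\Gamma_{i\mu}}$. The two large eigenvalues are therefore complex conjugates for large $K$. If $\operatorname{tr}\mathbf D_\mu\hat{\mathbf W}=0$ and $\mathbf W$ has zero diagonal, comparing traces shows that their common real part tends to zero. In that case, adding a fast pair with large $K$ preserves the property that all eigenvalues of all $\mathbf D_\mu\mathbf W$ have real part below $\delta$.

*Proof of Theorem 1(c).* Apply part (a) to $N-2$ neurons, making every $\mathbf D_\mu\hat{\mathbf W}$ nilpotent. Almost everywhere, all minors of $\mathbf R$ are nonzero, and $P<N-2$ by Eq. 2. The required $\mathbf W',\mathbf a_1,\mathbf a_2$ therefore exist, and $\mathbf a_1$ can be taken without zero entries. Add a fast pair with $u_j=-\hat W_{jj}/a_{1j}$. ∎

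### E. Imposing Dale's law

Say that $\mathbf a\in\mathbb R^P$ *separates* a set of neurons if $\epsilon_j(\mathbf R\mathbf a)_j>0$ throughout that set. Almost surely, each nonempty set is either balanced or separable, and never both. Indeed, if it is not separable, Gordan's alternative gives a nontrivial nonnegative relation among the signed rows of $\mathbf R$. By general position, the rows involved span $\mathbb R^P$. The relation can therefore be perturbed into one with all coefficients positive.

*Proof of Theorem 2(c).* By Cover's theorem [15], exactly $2\sum_{j<P}\binom{N-1}{j}$ labelings of $N$ vectors in general position in $\mathbb R^P$ are separable. For $f_I=1/2$ this gives the binomial law. For general $f_I$, each labeling has probability at most $\max(f_I,1-f_I)^N$, which gives the linear lower bound.

Wagner and Welzl [16] proved that the convex hull of $N$ independent points from any absolutely continuous distribution on $\mathbb R^P$ contains the origin with probability at most $1-2^{1-N}\sum_{j<P}\binom{N-1}{j}$. Applying this to the signed rows of $\mathbf R$ gives the stochastic domination. ∎

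Thus $1\le P_{\rm B}\le0.51N$ with high probability. For large $N$, Theorem 1 applies almost surely to the first $\lfloor0.51N\rfloor$ patterns on every set of $N-O(\sqrt N)$ neurons. We need two more facts, proved in the Appendix. Let $q=\lceil\sqrt N\rceil$.

**Lemma 5.** *With high probability, for every $P\le0.6N$ at which the whole network is separable, no Dale matrix stores the first $P$ patterns.*

**Lemma 6.** *Fix $\delta>0$. Let $T_1,\dots,T_{2q}$ be sets of at most $5q$ neurons that depend only on the cell types. With high probability, the complement of each $T_k$ is balanced for all $P\le P_{\rm B}-3\delta N$.*

*Proof of Theorem 2(a).* Lemma 5 at $P=P_{\rm B}+1$ gives $P_{\rm S}\le P_{\rm C}\le P_{\rm B}$.

For the converse, take $P=P_{\rm B}$ and a balancing vector $\boldsymbol\ell$. Set aside one inhibitory neuron $i$, and use Theorem 1(a) to store the patterns stably on the others. Apply Lemma 4 with $z=\boldsymbol\ell^{\mathsf T}\mathbf r$, $\mathbf U=\kappa\mathbf 1$ and $\mathbf U'=1$.

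The old rows gain $\kappa\boldsymbol\ell^{\mathsf T}$, so they obey Dale's law once $\kappa$ is large. Fix such a $\kappa$. The new row obeys it once $K$ is large. Since $\mathbf M_\mu=\ell_i\Gamma_{i\mu}<0$, the additional eigenvalue has real part tending to $-\infty$. Hence $P_{\rm S}\ge P_{\rm B}$. ∎

*Proof of Theorem 2(b).* The inequalities hold by definition. Set aside a set $A$ of $2q$ excitatory and $2q$ inhibitory neurons. Place the remaining set $B$ on distinct cells of a $q\times q$ grid, and let $L_1,\dots,L_{2q}\subseteq B$ be its rows and columns.

Take a small $\delta>0$ and $P=\lfloor P_{\rm B}-3\delta N\rfloor$. By Lemma 6 with $T_k=A\cup L_k$, every $B\setminus L_k$ is balanced. Any prescribed values on the $P$ patterns can then be produced by weights supported on $B\setminus L_k$ with strictly correct signs. To see this, take any solution on that set and add a large multiple of its balancing vector. Choose in this way the vectors $\mathbf a_1^{(k)},\mathbf a_2^{(k)}$ and the two rows of $\mathbf W'$ for a $k$th fast pair from $A$, with $e$ excitatory and $i$ inhibitory.

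Start from a stable zero-diagonal solution $\hat{\mathbf W}$ on $B$, given by Theorem 1(c). Add the pairs one at a time, with $u_j=\kappa$ on $L_k$ and $u_j=0$ elsewhere. The diagonal stays zero because $\mathbf a_1^{(k)}$ vanishes on $L_k$. All weights to or from $A$ obey Dale's law. For distinct $j,j'\in B$, the final weight is

$$
\hat W_{jj'}+\kappa\sum_{k:\,j\in L_k}a^{(k)}_{1j'} .
$$

At least one of the two lines through $j$ misses $j'$, so the sum is nonzero and has sign $\epsilon_{j'}$. Fix $\kappa$ large enough to make all these signs correct. Then choose the successive values of $K$ large enough to preserve stability, as in Methods D.

This gives $P_{\rm S}^0\ge P_{\rm B}-3\delta N-1$ with high probability. Since $\delta$ is arbitrary, part (a) completes the proof. ∎

## Appendix: Probabilistic estimates

Let $\boldsymbol\Xi$ be the $N\times N$ matrix of centered rates $R_{j\mu}-1$ of the first $N$ patterns. We pad vectors in $\mathbb R^P$ with zeros, so that $\mathbf R\mathbf a=\boldsymbol\Xi\mathbf a+(\mathbf 1^{\mathsf T}\mathbf a)\mathbf 1$. Put $f=\min(f_I,1-f_I)$. The letters $C$ and $\gamma$ denote large and small positive constants independent of $N$. We use two known facts.

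- An $N\times N$ matrix with i.i.d. centered entries of finite fourth moment has norm at most $C\sqrt N$ with high probability [17].
- If independent variables have densities bounded by $C$, any linear combination with coefficients of unit Euclidean norm has density bounded by $\sqrt2\,C$ [18].

With high probability, therefore, $\|\boldsymbol\Xi\|\le C\sqrt N$ and each type has at least $fN/2$ neurons. On this event, suppose a unit vector satisfies $\epsilon_j(\mathbf R\mathbf a)_j\ge\kappa\ge0$ for all but $fN/8$ neurons. Then

$$
\kappa+|\mathbf 1^{\mathsf T}\mathbf a|\le C. \tag{7}
$$

Indeed, at most $fN/8$ neurons have $|(\boldsymbol\Xi\mathbf a)_j|>C$. One neuron of each type lies outside both exceptional sets, and their two inequalities give Eq. 7.

### Separability prevents storage (Lemma 5)

If a Dale matrix stores the patterns and $\mathbf a$ separates the network, then $\mathbf V\mathbf a=\mathbf W(\mathbf R\mathbf a)$ has no negative entry. We show that the maximum-margin separator violates this.

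*Separators are spread out.* Write a unit vector as $\mathbf a=\mathbf a'+\mathbf a''$, where $\mathbf a'$ holds its $q$ entries of largest modulus. We claim that, for some $\omega>0$ and with high probability, every unit separator has $\|\mathbf a''\|\ge\omega$.

Consider a fixed $q$-sparse $\mathbf a'$ with $\|\mathbf a'\|\ge1/2$, and a fixed $\beta\in\mathbb R$. The density bound and the independence of the types give a constant $t>0$ with

$$
\Pr\big[\epsilon_j\big((\boldsymbol\Xi\mathbf a')_j+\beta\big)<-t\big]\ge f/2 .
$$

As $(\mathbf a',\beta)$ varies, these sparse half-spaces cut out $e^{O(q\log N)}=e^{o(N)}$ subsets of any $2N$ points. By the Vapnik–Chervonenkis inequality [19], their empirical frequencies converge uniformly. With high probability, each of them thus contains at least $fN/4$ neurons.

Take $\beta=\mathbf 1^{\mathsf T}\mathbf a$. If $\mathbf a$ separates and $\|\mathbf a''\|\le1/2$, then $|(\boldsymbol\Xi\mathbf a'')_j|>t$ on all those neurons. Hence $C\sqrt N\|\mathbf a''\|\ge t\sqrt{fN/4}$, proving the claim.

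*A fresh neuron.* Fix $P$. When the network is separable, let $\hat{\mathbf a}$ be the minimal-norm solution of the constraints $\epsilon_j(\mathbf R\hat{\mathbf a})_j\ge1$. Put $\kappa=1/\|\hat{\mathbf a}\|$ and $\mathbf a=\kappa\hat{\mathbf a}$. Call $\hat{\mathbf a}$ *regular* if Eq. 7 holds and $\|\mathbf a''\|\ge\omega$. With high probability it is regular at every $P\le N$ for which it exists.

Fix a regular $\hat{\mathbf a}$, and draw a fresh neuron with rates $\mathbf r$ and voltages $\mathbf v$ across the patterns. Voltages have positive variance. They have finite moments, since $|h^{-1}(r)|\le C(1+|\ln r|+r^{1/n})$.

In both $\mathbf r^{\mathsf T}\mathbf a$ and $\mathbf v^{\mathsf T}\mathbf a$, the mean is bounded by Eq. 7. The centered contribution of $\mathbf a'$ is at most $C$ with probability at least $1/2$, by Chebyshev's inequality. The independent contribution of $\mathbf a''$ has variance bounded below. It is uniformly close to Gaussian by the Berry–Esseen theorem, since $\|\mathbf a''\|_\infty\le q^{-1/2}$. For large $N$, therefore,

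$$
\Pr[\mathbf r^{\mathsf T}\mathbf a<-\kappa]\ge\gamma,\qquad\Pr[\mathbf v^{\mathsf T}\mathbf a<0]\ge\gamma .
$$

Both events are decreasing in the independent variables $\operatorname{sign}(a_\mu)r_\mu$. By Harris's inequality [20], they are positively correlated. With probability at least $p=f_I\gamma^2$, the fresh neuron is thus inhibitory, satisfies its constraint strictly, and has $\mathbf v^{\mathsf T}\mathbf a<0$.

*Conditioning on the tight constraints.* Almost surely, at most $P$ constraints are tight at $\hat{\mathbf a}$. The tight set equals $S$ exactly when the optimizer for $S$ alone is tight on all of $S$ and satisfies all other constraints strictly. Given this event and the data of $S$, the other neurons are therefore independent, each conditioned only on its own strict constraint.

There are at least $0.4N$ of them. The probability that $\hat{\mathbf a}$ exists, is regular and has $\mathbf V\hat{\mathbf a}\ge0$ is thus at most $(1-p)^{0.4N}$. A union bound over $P$ finishes the proof. ∎

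### Balance survives the removal of a few neurons (Lemma 6)

*Tall submatrices.* We first show that, with high probability, every submatrix $\mathbf M$ of $\boldsymbol\Xi$ or $\boldsymbol\Xi^{\mathsf T}$ with $n_1$ rows and $n_2\le n_1-\delta N$ columns satisfies

$$
\|\mathbf M\mathbf x+\beta\mathbf 1\|\ge\gamma\sqrt N\,\|\mathbf x\|\qquad\text{for all }\mathbf x,\beta. \tag{8}
$$

By the norm bound, it suffices to treat $\|\mathbf x\|=1$ and $|\beta|\le C$. For fixed $(\mathbf x,\beta)$, the $n_1$ entries are independent with bounded densities. The norm is then at most $2t\sqrt N$ with probability at most $C^Nt^{n_1}$.

For $t<1$, a net of $C^Nt^{-n_2-1}$ pairs approximates the norm to within $t\sqrt N$. There are at most $2\cdot4^N$ submatrices. The union bound gives $C^Nt^{\delta N-1}$, which tends to zero for a small constant $t$. This proves Eq. 8.

*Removing a set.* Suppose the complement of $T=T_k$ is separable at some $P\le P_{\rm B}-3\delta N$. Let $\mathbf a$ be its unit maximum-margin separator, which is independent of the rates in $T$. For $j\in T$, each moment of $(\boldsymbol\Xi\mathbf a)_j$ is bounded uniformly in $\mathbf a$, by Rosenthal's inequality. With high probability, $|(\boldsymbol\Xi\mathbf a)_j|\le N^{0.1}$ simultaneously for all $k$, $P$ and $j\in T_k$. Together with Eq. 7, this gives $\|(\mathbf R\mathbf a)_T\|\le CN^{0.35}$.

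Let $\boldsymbol\ell$ be a unit balancing vector for the whole network at $P_{\rm B}$ patterns. The sum $\sum_j\ell_j(\mathbf R\mathbf a)_j$ vanishes, and its terms outside $T$ are positive. Hence

$$
\sum_j|\ell_j|\,|(\mathbf R\mathbf a)_j|\le 2\|(\mathbf R\mathbf a)_T\|\le CN^{0.35}.
$$

By Eq. 8, fewer than $P+\delta N$ neurons have $|(\mathbf R\mathbf a)_j|<\gamma$. Over all other neurons, $\sum|\ell_j|\le CN^{0.35}$, so at most $CN^{0.95}$ of them have $|\ell_j|>N^{-0.6}$. Let $\mathcal N$ be the union of these two exceptional groups. For large $N$,

$$
|\mathcal N|\le P+2\delta N\le P_{\rm B}-\delta N,\qquad\|\boldsymbol\ell_{\mathcal N^c}\|^2\le CN^{-0.25}.
$$

Let $\mathbf M$ be the submatrix of $\boldsymbol\Xi^{\mathsf T}$ formed by the first $P_{\rm B}$ patterns and the neurons in $\mathcal N$. Balance gives

$$
\|\mathbf M\boldsymbol\ell_{\mathcal N}+(\mathbf 1^{\mathsf T}\boldsymbol\ell)\mathbf 1\|\le\|\boldsymbol\Xi\|\,\|\boldsymbol\ell_{\mathcal N^c}\|=o(\sqrt N).
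$$

Since $\|\boldsymbol\ell_{\mathcal N}\|\to1$, this contradicts Eq. 8. ∎
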